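# Convexity and Hölder Continuity for the Wave Equation in a Half-Space with Nonlinear Boundary Conditions

Claude

*Autonomous unpublished manuscript*

This paper concerns the wave equation in a half-space of $\mathbb R^N$ with the boundary condition $-\partial u/\partial n\in\partial j(u)$. Here $j\ge 0$ is any convex lower semicontinuous function on $\mathbb R^m$ with $j(0)=0$. For $N=2,3$ and smooth compactly supported data, we prove that the boundary values of $u$ are Hölder continuous, with an absolute exponent and a bound **independent of $j$**. This covers the Signorini condition. It also gives global smooth solutions for every smooth $j$, with no restriction on its growth or on the size of the data.

The continuity statement is sharp in the dimension. For the Signorini condition, smooth data can produce boundary values that are discontinuous when $N=4$ and unbounded when $N\ge5$.

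The proof uses the fact that $\partial j$ is a gradient, and not merely a monotone operator. It also requires the boundary to be flat.

## I. The wave equation with a convex boundary potential.

Let $\Omega=\{(x,y);\ x\in\mathbb R^{N-1},\ y>0\}$ with $N\ge2$. We identify $\Sigma=\mathbb R\times\partial\Omega$ with the space $\mathbb R^N$ of points $(t,x)$, and we put $\Sigma_T=\Sigma\cap\{t\le T\}$. The ball of radius $R$ about the origin of $\Sigma$ is denoted by $B_R$. We assume throughout that

$$j:\mathbb R^m\to[0,+\infty]\ \text{ is convex and lower semicontinuous},\quad j(0)=0,\quad \beta=\partial j,\tag{1}$$

$$f\in C_c^\infty(\mathbb R\times\overline\Omega;\mathbb R^m),\qquad k\in C_c^\infty(\Sigma;\mathbb R^m).\tag{2}$$

The problem is

$$\begin{cases}u_{tt}-\Delta u=f&\text{in }\mathbb R\times\Omega,\\ \partial u/\partial n+\beta(u)\ni k&\text{on }\Sigma,\\ u=0&\text{for }t\text{ near }-\infty.\end{cases}\tag{3}$$

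We write $v$ for the trace of $u$ on $\Sigma$. A *solution* is a function $u$, of class $H^1$ on $\{t<T\}$ for every $T$, that solves the wave equation weakly with Neumann datum $k-g$. We require $g\in L^2(\Sigma_T)$ for every $T$, and $g\in\beta(v)$ a.e.

The starting point is the following fact. Its proof is essentially the argument of Lebeau and Schatzman [10] for the Signorini condition.

**Theorem 1.** *Assume (1) and (2). For every $N\ge2$, problem (3) has exactly one solution.*

Our main result is

**Theorem 2.** *There is an absolute constant $a>0$ with the following property. Let $N=2$ or $3$, and assume (1) and (2). Then, for every $T$,*

$$\|v\|_{C^{0,a}(\Sigma_T)}\le C,\tag{4}$$

*where $C$ depends on $T,f,k$ but not on $j$.*

**Corollary 3.** *Under the assumptions of Theorem 2, suppose that $j\in C^\infty(\mathbb R^m)$. Then $u\in C^\infty(\mathbb R\times\overline\Omega)$.*

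**Remark.** Corollary 3 contains the Cauchy problem. Suppose that $u_0,u_1\in C_c^\infty(\overline\Omega)$ are compatible to all orders. This means that they are the Cauchy data at $t=0$ of some $U\in C_c^\infty(\mathbb R\times\overline\Omega)$ for which $U_{tt}-\Delta U$ and $\partial U/\partial n+\beta(U)$ vanish to infinite order at $t=0$. Take $f$ and $k$ equal to these two expressions for $t<0$ and to zero for $t>0$. The uniqueness proof below is local in time, so $u=U$ for $t\le0$. Hence $u$ is a smooth solution of the homogeneous Cauchy problem for all $t\ge0$.

**Theorem 4.** *Let $N\ge3$, $m=1$, $k=0$, and let $j$ be the indicator function of $(-\infty,0]$. There are $f\in C_c^\infty(\mathbb R\times\overline\Omega)$ and $c>0$ such that, for all small $\ell>0$,*

$$v=0\ \text{ a.e. on }B_\ell\cap\{t+|x|<0\},\qquad \operatorname*{ess\,inf}_{B_\ell}v\le-c\,\ell^{(4-N)/2}.\tag{5}$$

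*Thus the exponent in Theorem 2 cannot exceed $1/2$ when $N=3$. The function $v$ is discontinuous when $N=4$ and unbounded when $N\ge5$.*

**Comments.** Brezis [2, Theorem 34] constructed weak solutions in bounded domains for scalar graphs with $D(\beta)=\mathbb R$, and asked about general equations $u''+\partial\varphi(u)\ni f$. For the elliptic and parabolic problems with the same boundary condition he obtained regularity for every maximal monotone graph [2, Theorem 12 and Corollary 29]. Theorem 2 is a hyperbolic result with this generality in the nonlinearity.

For the Signorini condition, Lebeau and Schatzman [10] proved existence, uniqueness and conservation of energy in a half-space. Kim [8] proved existence in bounded domains. We know of no earlier proof that $v$ is continuous when $N=3$.

For $N=3$ and $\beta(u)=|u|^{p-1}u$, the energy is critical at $p=3$. Corollary 3 is therefore a large data theorem for energy-supercritical systems. Work on supercritical boundary terms such as [1] relies on damping, which is absent here. When the nonlinearity acts in the interior of $\mathbb R^3$, regularity holds up to the critical power [5], and slightly beyond it in a range that depends on the data [4]. Supercritical defocusing systems can blow up [12]. A related a priori estimate for a Schrödinger equation with a point nonlinearity appears in [6].

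Differentiating (3) along $\Sigma$ and using monotonicity controls a quantity that scales like $\|v\|_{H^{3/2}(\Sigma)}$. For $N=3$ this is exactly the scaling of $L^\infty$, as with the Dirichlet integral in Morrey's two-dimensional theory [11]. The task is to improve on this scaling by a fixed amount. We do so with a weight that is singular on a characteristic plane.

## II. A monotone equation on the boundary.

Let $H=L^2(\Sigma,e^{-2t}dt\,dx;\mathbb R^m)$. Take the Fourier transform in $x$, and the Laplace transform in $t$ on the line $\operatorname{Re}p=1$. Let $\Lambda$ be the operator with symbol $(p^2+|\xi|^2)^{1/2}$, and let $G=\Lambda^{-1}$. From $2(\operatorname{Re}\sqrt z)^2=|z|+\operatorname{Re}z$ we get

$$\operatorname{Re}(p^2+|\xi|^2)^{1/2}\ge1,\qquad |p^2+|\xi|^2|^{1/2}\le|p|+|\xi|.\tag{6}$$

In particular $\Lambda-I$ is maximal monotone in $H$. The solution of the homogeneous wave equation with trace $\psi$ that vanishes in the past is $e^{-y\Lambda}\psi$, and its normal derivative is $\Lambda\psi$. By (6) it is of class $H^1$ on $\{t<T\}$ if $\psi$ and its first derivatives belong to $H$.

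The Laplace transform of the kernel of $G$ is twice the fundamental solution of $p^2-\Delta$ in $\mathbb R^N$, restricted to $y=0$. For $N\ge3$ this is a positive multiple of $p^{N-2}\int_1^\infty e^{-p|x|s}(s^2-1)^{(N-3)/2}ds$. Therefore

$$Gg=\partial_t^{N-2}(E*g),\qquad E(t,x)=c_N|x|^{2-N}(t^2-|x|^2)^{(N-3)/2}\,\mathbf 1_{t>|x|},\quad c_N>0.\tag{7}$$

For $N=3$ this reads

$$Gg(t,x)=\frac1{2\pi}\int_{\mathbb R^2}g(t-|z|,x-z)\,\frac{dz}{|z|}.\tag{8}$$

The operator for $N=2$ is obtained by applying (8) to functions independent of $x_2$. In every dimension the kernel is supported in the forward light cone. Applying (6) to $g\mathbf 1_{t<T}$ therefore gives

$$\int_{\Sigma_T}e^{-2t}g\cdot Gg\ \ge\ \int_{\Sigma_T}e^{-2t}|Gg|^2.\tag{9}$$

Let $u^0$ be the solution of the linear problem, that is, of (3) with $\beta=0$. It is smooth, and its support in $\{t\le T\}$ is compact. Let $h\in C_c^\infty(\Sigma)$ agree with its trace on $\Sigma_T$. For $t<T$, problem (3) reduces to

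$$v+Gg=h,\qquad g\in\beta(v).\tag{10}$$

**Lemma 1.** Let $b:\mathbb R^m\to\mathbb R^m$ be Lipschitz with $b(0)=0$, and let $h\in C_c^\infty(\Sigma)$. The iterates $v_0=h$, $v_{n+1}=h-Gb(v_n)$ converge in every $L^2(\Sigma_T)$. Their limit is the only solution of $v+Gb(v)=h$ in this class that vanishes in the past, and it is supported in the causal future of $\operatorname{supp}h$. If $N\le3$, the convergence is uniform on $\Sigma_T$, and $v$ is smooth whenever $b$ is smooth.

**Proof of Lemma 1.** We have

$$\|Gg(t)\|_{L^q}\le\int_{-\infty}^t\|g(s)\|_{L^q}\,ds.\tag{11}$$

For $q=2$ this holds because the spatial Fourier transform of the kernel is the Bessel function of order zero at $t|\xi|$, which is bounded by $1$. For $q=\infty$ and $N\le3$ it follows from (8). Convergence and uniqueness follow as for any Volterra equation, and each iterate has the stated support.

If $b$ is smooth, then

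$$\partial^\alpha v_{n+1}=\partial^\alpha h-G\big(Db(v_n)\partial^\alpha v_n+\text{terms of lower order}\big).$$

Induction on $|\alpha|$ and (11) with $q=\infty$ bound each derivative on $\Sigma_T$, uniformly in $n$. ∎

**Proof of Theorem 1.** For two solutions on $\{t<T\}$ we have $v_1-v_2=-G(g_1-g_2)$ and $(g_1-g_2)\cdot(v_1-v_2)\ge0$. By (9), $v_1=v_2$, and so $u_1=u_2$.

For existence we use a result of Brezis, Crandall and Pazy ([3]; see [2, Theorem 8]). Let $A,B$ be maximal monotone, and let $A_\lambda$ be the Yosida approximation of $A$. Then $v_\lambda+A_\lambda v_\lambda+Bv_\lambda\ni\phi$ has a unique solution. If $A_\lambda v_\lambda$ stays bounded as $\lambda\to0$, then $v_\lambda$ converges to a solution of $v+Av+Bv\ni\phi$.

Take $A=\beta$, $B=\Lambda-I$ and $\phi=\Lambda h$, so that

$$\Lambda v_\lambda+\beta_\lambda(v_\lambda)=\Lambda h.\tag{12}$$

The uniqueness argument just given identifies $v_\lambda$ with the solution of Lemma 1 for $b=\beta_\lambda$.

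The map $\phi\mapsto v_\lambda$ is a contraction of $H$, fixes $0$, and commutes with the translations of $\Sigma$. Hence $|v_\lambda|_H\le|\Lambda h|_H$, and $|\partial v_\lambda|_H\le|\Lambda\partial h|_H$ for each first derivative. By (6) and (12), $\beta_\lambda(v_\lambda)$ is bounded in $H$. Consequently

$$v_\lambda\to v\ \text{ in }H,\qquad \beta_\lambda(v_\lambda)\rightharpoonup g\ \text{ weakly in }H,\tag{13}$$

the pair $(v,g)$ solves (10), and the first derivatives of $v$ belong to $H$. The function $u=u^0+e^{-y\Lambda}(v-h)$ solves (3) for $t<T$. By uniqueness, the solutions obtained for different $T$ agree. ∎

## III. Two inequalities on the half-line.

Let $\mathcal D$ be the space of smooth functions on $[0,\infty)$ that vanish for large $r$. They need not vanish at $r=0$. For $\gamma>0$ put

$$J^\gamma z(r)=\frac1{\Gamma(\gamma)}\int_0^r(r-r')^{\gamma-1}z(r')\,dr',\qquad W^\gamma z(r)=\frac1{\Gamma(\gamma)}\int_r^\infty(r'-r)^{\gamma-1}z(r')\,dr'.$$

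These operators are adjoint to each other. The operator $W^\gamma$ is a bijection of $\mathcal D$, and we denote its inverse by $W^{-\gamma}$.

The first inequality contains everything we use about the nonlinearity. It is a weighted form of the multiplier inequalities of Zames and Falb [13].

**Lemma 2.** Let $j$ be smooth and convex on $\mathbb R^m$. Let $v\in\mathcal D$ take values in $\mathbb R^m$, and put $g=\nabla j(v)$. For $0<\alpha<1$ and $0<\kappa<1$,

$$\int_0^\infty r^{-\kappa}\,g'\cdot J^\alpha v'\,dr\ge0.\tag{14}$$

**Proof of Lemma 2.** For $0\le b<c$, the chain rule and convexity give

$$D(b,c):=\iint_{b<r'<r<c}g'(r)\cdot v'(r')\,dr'dr=j(v(b))-j(v(c))-g(c)\cdot(v(b)-v(c))\ge0.$$

Let $K(r,r')=r^{-\kappa}(r-r')^{\alpha-1}$. The function

$$K_1(c,b)=-\partial_cK(c,b)=\kappa c^{-\kappa-1}(c-b)^{\alpha-1}+(1-\alpha)c^{-\kappa}(c-b)^{\alpha-2}$$

is positive and increasing in $b$. For $0<r'<r$ we have

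$$K(r,r')=\int_r^\infty\Big(K_1(c,0)+\int_0^{r'}\partial_bK_1(c,b)\,db\Big)dc.$$

Since $K(r,r')|g'(r)||v'(r')|$ is integrable, Fubini's theorem shows that $\Gamma(\alpha)$ times the integral in (14) equals

$$\int_0^\infty K_1(c,0)D(0,c)\,dc+\iint_{0<b<c}\partial_bK_1(c,b)D(b,c)\,db\,dc\ \ge0.\qquad∎$$

The second inequality is linear, and concerns complex valued functions. For $\omega\ge0$ let $L=L_\omega=e^{-i\pi/4}e^{i\omega r}W^{-1/2}e^{-i\omega r}$, that is,

$$Lz(r)=\frac{e^{-i\pi/4}}{2\sqrt\pi}\int_0^\infty\frac{z(r)-e^{-i\omega l}z(r+l)}{l^{3/2}}\,dl.\tag{15}$$

This is a bijection of $\mathcal D$ that commutes with $W^\gamma$. On the whole line, with $\hat F(\tau)=\int e^{-i\tau r}F(r)\,dr$, formula (15) defines the Fourier multiplier with symbol

$$\Theta(\tau)=\begin{cases}|\tau-\omega|^{1/2},&\tau<\omega,\\ -i\,|\tau-\omega|^{1/2},&\tau>\omega.\end{cases}\tag{16}$$

Functions on the half-line are extended by zero when we take their Fourier transforms. For $F\in H^{1/4}(\mathbb R)$ put

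$$[F]_\pm^2=\frac1{2\pi}\int_{\pm(\tau-\omega)>0}|\tau-\omega|^{1/2}|\hat F|^2d\tau,\qquad [F]^2=[F]_+^2+[F]_-^2,\qquad |F|_0^2=\int|r|^{-1/2}|F|^2dr.$$

The fractional Hardy inequality, applied to $e^{-i\omega r}F$, gives

$$|F|_0\le C[F].\tag{17}$$

In this section $C$ denotes constants independent of $\omega$ and of the parameter $a\in(0,1/64)$. For $z,z_1,z_2\in\mathcal D$ define

$$\|z\|_\omega=[\,r^{-2a}W^az\,],\qquad \mathcal B_\omega(z_1,z_2)=\int_0^\infty r^{-4a}\,L_\omega z_1\ \overline{J^{2a}z_2}\ dr.$$

**Theorem 5.** *There is an absolute constant $a\in(0,1/64)$ such that, for all $\omega\ge0$ and all $z,z_1,z_2\in\mathcal D$,*

$$|\mathcal B_\omega(z_1,z_2)|\le C\|z_1\|_\omega\|z_2\|_\omega,\qquad \operatorname{Re}\mathcal B_\omega(z,z)\ge a\|z\|_\omega^2.\tag{18}$$

**Remark.** The exponent $4a$ of the weight exceeds the order $2a$ of the integration, and this excess produces the Hölder exponent. At $a=0$ the real part of the form is only $[z]_-^2$. The fractional integral adds a small multiple of the Hilbert transform, which supplies the missing term $[\,\cdot\,]_+^2$, as in Kaplan's treatment of parabolic equations [7]. The weight causes an error of the same order in $a$. Lemma 3 will allow us to absorb it.

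We use the Mellin transform $\tilde F(s)=\int_0^\infty F(r)r^{s-1}dr$. Let $S$ be the strip $1/8<\operatorname{Re}s<7/8$. Let $\mathcal M$ be the class of functions on $(0,\infty)$ whose Mellin transform is holomorphic in $S$ and rapidly decreasing in each closed substrip. This class contains $r^{-2a}\mathcal D$.

The Fourier transform of $r_+^{-s}$ is $\Gamma(1-s)(i\tau)^{s-1}$. So for $F\in\mathcal M$ and $\tau>0$, and on any line $s=c+i\nu$ in $S$,

$$\hat F(\pm\tau)=\frac1{2\pi}\int_{\mathbb R}\Gamma(1-s)\,e^{\pm i\pi(s-1)/2}\,\tilde F(s)\,\tau^{s-1}\,d\nu.\tag{19}$$

Taking $c=1/4$ and $c=1/2$ shows that $\mathcal M\subset H^{1/4}(\mathbb R)$.

**Lemma 3.** For each $\varepsilon>0$ there is $C_\varepsilon$, independent of $a$ and $\omega$, such that

$$|F|_0^2\le\varepsilon[F]_+^2+C_\varepsilon[F]_-^2\qquad\text{for all }F\in r^{-2a}\mathcal D.$$

**Proof of Lemma 3.** Multiplication by $e^{-i\omega r}$ preserves $r^{-2a}\mathcal D$, so we may take $\omega=0$. By (19) and Plancherel's theorem on the line $s=\frac14+i\nu$,

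$$|F|_0^2=\frac1{2\pi}\int|\tilde F(s)|^2d\nu,\qquad [F]_\pm^2=\frac1{4\pi^2}\int|\Gamma(\tfrac34-i\nu)|^2e^{\mp\pi\nu}|\tilde F(s)|^2d\nu.$$

The function $|\Gamma(\frac34-i\nu)|^2e^{\pi|\nu|}$ is positive and continuous, and it grows like $|\nu|^{1/2}$. For $\nu_0$ large, the part $\nu<-\nu_0$ of $|F|_0^2$ is therefore at most $\varepsilon[F]_+^2$. The part $\nu\ge-\nu_0$ is at most $C_\varepsilon[F]_-^2$. ∎

For $\mu$ bounded and holomorphic in $S$, define $T_\mu:\mathcal M\to\mathcal M$ by $\widetilde{T_\mu F}=\mu\tilde F$. Put

$$\|\mu\|_*=\sup\big\{|\mu(s)|+|s\mu'(s)|\ ;\ \operatorname{Re}s=\tfrac14\text{ or }\tfrac12\big\}.$$

**Lemma 4.** For $F\in\mathcal M$ we have $|T_\mu F|_0\le\|\mu\|_*|F|_0$ and $[T_\mu F]\le C\|\mu\|_*[F]$.

**Proof of Lemma 4.** The first bound is Plancherel's theorem. For the second, put $\Phi_c^\pm(\varsigma)=e^{(1-c)\varsigma}\hat F(\pm e^\varsigma)$ for $\varsigma\in\mathbb R$. By (19), $T_\mu$ acts on $\Phi_c^\pm$ as the Fourier multiplier $\mu(c+i\nu)$.

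For $\tau,\omega>0$, the quantity $|\tau-\omega|$ is comparable to $(\tau+\omega)\min(1,|\log(\tau/\omega)|)$. Hence $[F]^2$ is comparable, with absolute constants, to

$$\sum_\pm\int_{\mathbb R}\varpi_\pm\Big(|\Phi^\pm_{1/4}|^2+\omega^{1/2}|\Phi^\pm_{1/2}|^2\Big)d\varsigma,$$

where $\varpi_-=1$ and $\varpi_+(\varsigma)=\min(1,|\varsigma-\log\omega|)^{1/2}$. If $\omega=0$ we take $\varpi_+=1$.

Up to translation these are two fixed Muckenhoupt $A_2$ weights. By the weighted multiplier theorem [9], a multiplier on $\mathbb R$ with $|\mu(\nu)|+|\nu\mu'(\nu)|\le1$ is bounded on $L^2$ with an $A_2$ weight, with a bound depending only on the weight. This proves the lemma. ∎

**Proof of Theorem 5.** Put $F_i=r^{-2a}W^az_i$.

*Step I. Factorization of the form.* The beta integral gives, for $z\in\mathcal D$ and $0<\operatorname{Re}s<1-\gamma$,

$$\widetilde{W^\gamma z}(s)=\frac{\Gamma(s)}{\Gamma(s+\gamma)}\tilde z(s+\gamma),\qquad \widetilde{J^\gamma z}(s)=\frac{\Gamma(1-s-\gamma)}{\Gamma(1-s)}\tilde z(s+\gamma).$$

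The form $\mathcal B_\omega(z_1,z_2)$ is the scalar product in $L^2(0,\infty)$ of $r^{-a}Lz_1$ and $r^{-3a}J^{2a}z_2$. Let

$$Y=r^{-2a}W^aLz_1=r^{-2a}L(r^{2a}F_1),\qquad \gamma_a(s)=\frac{\Gamma(s-a)}{\Gamma(s-2a)}.$$

The Mellin transforms of the two factors are then

$$\gamma_a(s)\tilde Y(s)\qquad\text{and}\qquad\frac{\Gamma(1-s+a)}{\Gamma(1-s+3a)}\,\gamma_a(s)\tilde F_2(s).$$

On the line $\operatorname{Re}s=1/2$ we have $\overline{\gamma_a(s)}=\gamma_a(1-s)$. Plancherel's theorem yields

$$\mathcal B_\omega(z_1,z_2)=\int_0^\infty Y\ \overline{T_{\mu_a}F_2}\,dr,\qquad \mu_a(s)=\gamma_a(s)\,\gamma_a(1-s)\,\frac{\Gamma(1-s+a)}{\Gamma(1-s+3a)}.\tag{20}$$

*Step II. Expansion of the multiplier.* The function $\mu_a(s)$ is holomorphic for $s\in S$ and complex $|a|\le1/32$. Stirling's formula gives

$$\mu_a(s)=e^{\pm i\pi a}+O(|s|^{-1})\qquad\text{as }\operatorname{Im}s\to\pm\infty,$$

uniformly in this range. Cauchy's estimate in $s$ then gives $\|\mu_a\|_*\le C$. Moreover $\mu_0=1$ and

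$$\partial_a\mu_a(s)\big|_{a=0}=\frac{\Gamma'}{\Gamma}(s)-\frac{\Gamma'}{\Gamma}(1-s)=-\pi\cot\pi s.$$

By Cauchy's estimate in $a$, for $0<a<1/64$,

$$\mu_a=1-\pi a\cot\pi s+\rho_a,\qquad\|\rho_a\|_*\le Ca^2.$$

Let $\mathcal H$ be the Hilbert transform, with kernel $1/(\pi(r-r'))$ and symbol $-i\operatorname{sgn}\tau$. Since $\mathrm{p.v.}\int_0^\infty x^{-s}(1-x)^{-1}dx=-\pi\cot\pi s$, we obtain

$$T_{\mu_a}F=F+\pi a\,\mathcal HF+T_{\rho_a}F\qquad\text{on }(0,\infty).\tag{21}$$

*Step III. The error caused by the weight.* For $F\in r^{-2a}\mathcal D$ and $r>0$, write $r^{-2a}L(r^{2a}F)=LF+QF$. Substituting $l=rx$ in (15) gives

$$|QF(r)|\le Cr^{-1/2}\int_0^\infty|F((1+x)r)|\,\frac{(1+x)^{2a}-1}{x^{3/2}}\,dx.$$

Now $(1+x)^{2a}-1\le2a(1+x)^{1/32}\log(1+x)$, and $|F(\lambda\,\cdot)|_0=\lambda^{-1/4}|F|_0$. By Minkowski's inequality,

$$\|r^{1/4}QF\|_{L^2(0,\infty)}\le Ca\,|F|_0.\tag{22}$$

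Extend $F$ by zero and define $LF$ on all of $\mathbb R$ by (15). The integral converges in $L^1(\mathbb R)$, so $\widehat{LF}=\Theta\hat F$. The function $LF$ is $O(|r|^{-1/2-2a})$ near $0$ and $O(|r|^{-3/2})$ at infinity, so $|r|^{1/4}LF\in L^2$. By density and (17),

$$\int_{\mathbb R}LF\ \overline{\Phi}\,dr=\frac1{2\pi}\int_{\mathbb R}\Theta\,\hat F\ \overline{\hat\Phi}\,d\tau\qquad\text{for all }\Phi\in H^{1/4}(\mathbb R).\tag{23}$$

The modulus of (23) is at most $[F][\Phi]$. Together with (17), (20), (22) and Lemma 4, this proves the first inequality in (18).

*Step IV. Coercivity.* Let $z_1=z_2=z$ and $F_1=F_2=F$. From (16) and (23),

$$\operatorname{Re}\int_0^\infty LF\ \overline F=[F]_-^2,\qquad\operatorname{Re}\int_{\mathbb R}LF\ \overline{\mathcal HF}=[F]_+^2.\tag{24}$$

The second identity uses $\omega\ge0$, which ensures that $\operatorname{sgn}\tau=1$ wherever $\Theta$ is imaginary.

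We must remove the contribution of the negative half-line from the second integral. For $r>0$ let $F^*(r)=\int_0^\infty|F(r')|(r+r')^{-1}dr'$. Then

$$|LF(-r)|\le Cr^{-1/2}F^*(r),\qquad|\mathcal HF(-r)|\le F^*(r),\qquad|F^*|_0\le|F|_0\int_0^\infty\frac{x^{-1/4}}{1+x}\,dx.$$

That contribution is therefore at most $C|F|_0^2$ in modulus. Combining (20)–(24) with Lemma 4, we find an absolute constant $C_1$ such that

$$\operatorname{Re}\mathcal B_\omega(z,z)\ \ge\ [F]_-^2+\pi a[F]_+^2-C_1a|F|_0^2-C_1a^2[F]^2.$$

Apply Lemma 3 with $\varepsilon=1/C_1$. The right side is at least

$$(1-C_1C_\varepsilon a-C_1a^2)[F]_-^2+\big((\pi-1)a-C_1a^2\big)[F]_+^2.$$

For $a$ small enough both coefficients exceed $a$. ∎

## IV. The Hölder estimate and some applications.

From now on $a$ is the constant of Theorem 5.

**Theorem 6.** *Let $N=3$. Let $\beta$ be the gradient of a smooth convex function on $\mathbb R^m$, with $\beta$ Lipschitz and $\beta(0)=0$. Let $h\in C_c^\infty(B_R)$, and let $v$ be the solution of $v+G\beta(v)=h$ given by Lemma 1. Then*

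$$\|v\|_{C^{0,a}(B_R)}\le C(R)\,\|h\|_{H^3(\Sigma)},$$

*where $C(R)$ depends only on $R$.*

**Proof of Theorem 6.** By Lemma 1, the functions $v$ and $g=\beta(v)$ are smooth and have compact support in every $\Sigma_T$. Fix $P\in B_R$ and $0<\ell\le1$. We use the coordinates $(r,\zeta,x_2)$, where

$$r=r_0-\tfrac12(t-x_1),\qquad\zeta=\tfrac12(t+x_1),$$

and $r_0$ is chosen so that $r(P)=\ell$. We work in $\{r\ge0\}$, which is the past of a characteristic plane.

*The operator $G$ in these coordinates.* In (8) substitute $l=\frac12(|z|-z_1)$ and $\eta=z_2$. This gives

$$G\phi(r,\zeta,x_2)=\frac1{2\pi}\int_0^\infty\!\!\int_{\mathbb R}\phi\Big(r+l,\ \zeta-\frac{\eta^2}{4l},\ x_2-\eta\Big)\frac{d\eta\,dl}{l}.\tag{25}$$

Let $\phi^\sharp(r,\sigma,\xi)=\iint e^{i(\sigma\zeta+\xi x_2)}\phi\,d\zeta\,dx_2$. For real $\phi$ it is enough to consider $\sigma>0$. Put $\omega=\xi^2/\sigma\ge0$. Evaluating the Gaussian integral in $\eta$, we get

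$$(G\phi)^\sharp(r)=\frac{e^{i\pi/4}}{\sqrt\sigma}\int_0^\infty\frac{e^{-i\omega l}}{\sqrt{\pi l}}\,\phi^\sharp(r+l)\,dl=\sigma^{-1/2}L_\omega^{-1}\phi^\sharp(r).\tag{26}$$

We use (26) only to pair $G\phi(r,\cdot)$ with a bounded function of compact support, where $\phi$ is also bounded with compact support. Parseval's formula is valid in this situation. Indeed, inserting the factor $e^{-\varepsilon\eta^2/4l}$ in (25) replaces $-i\sigma$ by $\varepsilon-i\sigma$, and the multiplier remains bounded by $(\pi l|\sigma|)^{-1/2}$. Dominated convergence applies as $\varepsilon\to0$. For $|\sigma|>1$ we use Plancherel's theorem, and for $|\sigma|<1$ we use the boundedness in $\sigma$ of $\int|\phi^\sharp|^2d\xi$.

*Estimate I (the weighted estimate).* Choose $R'$ so that $B_{R+1}\subset\{\zeta<R'\}$, and put

$$q=\mathbf 1_{\zeta<R'}\,\partial_rg,\qquad Z=-Gq.$$

The time $t$ is bounded above on $\{r\ge0,\ \zeta<R'\}$. So $q$ is bounded and has compact support in $\{r\ge0\}$, and it is smooth in $r$. By (25) and (26),

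$$\partial_rv=\partial_rh+Z\quad\text{for }\zeta<R',\qquad q^\sharp=-\sigma^{1/2}L_\omega Z^\sharp.$$

For fixed $(\sigma,\xi)$, the components of $q^\sharp$ and $Z^\sharp$ belong to $\mathcal D$.

Apply Lemma 2 with $\alpha=2a$ and $\kappa=4a$ on each half-line where $\zeta<R'$ and $x_2$ are fixed. Integrating in $(\zeta,x_2)$ gives

$$\iiint_{r>0}r^{-4a}\,q\cdot J^{2a}(Z+\partial_rh)\ \ge0.$$

By Parseval's formula, with summation over the $m$ components, this says

$$\iint_{\sigma>0}\sigma^{1/2}\operatorname{Re}\mathcal B_\omega\big(Z^\sharp,\,Z^\sharp+\partial_rh^\sharp\big)\,d\sigma\,d\xi\ \le0.$$

By Theorem 5, the real part in the integrand is at least $\frac a2\|Z^\sharp\|_\omega^2-C\|\partial_rh^\sharp\|_\omega^2$. Hence

$$\iint_{\sigma>0}\sigma^{1/2}\|Z^\sharp\|_\omega^2\,d\sigma\,d\xi\le C\iint_{\sigma>0}\sigma^{1/2}\|\partial_rh^\sharp\|_\omega^2\,d\sigma\,d\xi.\tag{27}$$

To bound the right side, note first that $\sigma^{1/2}|\tau-\omega|^{1/2}\le\sigma^{1/2}|\tau|^{1/2}+|\xi|$. Next, $h^\sharp$ is supported in an interval $0\le r\le C(R)$. For $z\in\mathcal D$ supported in this interval,

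$$\|r^{-2a}W^az\|_{H^{1/4}(\mathbb R)}\le C(R)\|W^az\|_{H^1(0,\infty)}\le C(R)\|z\|_{H^1(0,\infty)}.$$

The first inequality holds because $r_+^{-2a}\in H^{1/4}_{\rm loc}(\mathbb R)$ and functions of $H^1(\mathbb R)$ multiply $H^{1/4}(\mathbb R)$ into itself. So the right side of (27) is at most $C(R)\|h\|_{H^3}^2$. Using (17) on the left, we conclude that

$$\iint_{\sigma>0}\int_0^\infty\sigma^{1/2}\,r^{-1/2-4a}\,|W^aZ^\sharp|^2\,dr\,d\sigma\,d\xi\le C(R)\|h\|_{H^3}^2.\tag{28}$$

*Estimate II (averages of the gradient).* Let $\psi\in C_c^\infty(B_1)$ be real. Put $\psi_\ell=\ell^{-3}\psi(\cdot/\ell)$ and $\Psi=\psi_\ell(P-\cdot)$. The support of $\Psi$ lies in $\{0<r<2\ell,\ \zeta<R'\}$. Since $\Psi=J^aJ^{1-a}\partial_r\Psi$,

$$\int_0^\infty Z^\sharp\,\overline{\Psi^\sharp}\,dr=\int_0^\infty W^aZ^\sharp\ \overline{J^{1-a}\partial_r\Psi^\sharp}\,dr.$$

We claim that

$$\iint_{\sigma>0}\int_0^\infty\sigma^{-1/2}\,r^{1/2+4a}\,|J^{1-a}\partial_r\Psi^\sharp|^2\,dr\,d\sigma\,d\xi=C_\psi\,\ell^{2a-2}.\tag{29}$$

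For $\ell=1$ the integral is finite, because $J^{1-a}\partial_r\Psi^\sharp$ is $O((1+r)^{-1-a})$ and decreases rapidly in $(\sigma,\xi)$. Under scaling, the squared function contributes $\ell^{-2-2a}$. The measure $r^{1/2+4a}dr$ contributes $\ell^{3/2+4a}$, and $\sigma^{-1/2}d\sigma\,d\xi$ contributes $\ell^{-3/2}$. This proves (29).

By (28), (29) and the Cauchy–Schwarz inequality, $|\int Z\Psi|\le C\ell^{a-1}\|h\|_{H^3}$. Also $|\partial_rh|\le C\|h\|_{H^3}$. Since $\partial_r=-(\partial_t-\partial_{x_1})$, we have bounded $(\partial_t-\partial_{x_1})(v*\psi_\ell)(P)$.

The equation is invariant under rotations in $x$, and the vectors $\partial_t-e\cdot\nabla_x$ with $|e|=1$ span $\mathbb R^3$. Therefore

$$|\nabla_{t,x}(v*\psi_\ell)|\le C(R,\psi)\,\ell^{a-1}\|h\|_{H^3}\qquad\text{on }B_R,\quad0<\ell\le1.\tag{30}$$

*Conclusion.* Fix $\psi$ with $\int\psi=1$, and write $(X_0,X_1,X_2)=(t,x_1,x_2)$. We have

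$$\partial_\ell(v*\psi_\ell)=-\sum_i\partial_{X_i}\big(v*(X_i\psi)_\ell\big).$$

Applying (30) to the functions $X_i\psi$ and integrating in $\ell$ gives $|v-v*\psi_\ell|\le C(R)\ell^a\|h\|_{H^3}$ on $B_R$. For $P,P'\in B_R$ with $\ell=|P-P'|\le1$, a second use of (30) gives

$$|v(P)-v(P')|\le C(R)\,\ell^a\,\|h\|_{H^3}.$$

Finally $v=0$ for $t\le-R$, so the supremum of $|v|$ on $B_R$ is controlled as well. ∎

**Proof of Theorem 2.** Let $N=3$. Choose $R$ so that $B_{R-1}$ contains $\operatorname{supp}h$ and the part of its causal future that lies in $\Sigma_T$.

Mollify $\beta_\lambda$ and subtract the value at $0$. The resulting maps satisfy the assumptions of Theorem 6, have Lipschitz constant at most $1/\lambda$, and converge uniformly to $\beta_\lambda$. By (11) and Gronwall's lemma, the corresponding solutions converge to $v_\lambda$ uniformly on $\Sigma_T$. Hence

$$\|v_\lambda\|_{C^{0,a}(\Sigma_T)}\le C(R)\|h\|_{H^3},$$

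and (13) gives the same bound for $v$. Neither $h$ nor $R$ depends on $j$.

If $N=2$, apply this bound to the datum $h(t,x_1)\chi(x_2)$, where $\chi\in C_c^\infty(\mathbb R)$ equals $1$ on a sufficiently large interval. On $\{x_2=0,\ t\le T\}$ the iterates of Lemma 1 coincide with those of the two-dimensional problem. So the two-dimensional $v_\lambda$ are bounded in $C^{0,a}(\Sigma_T)$, and we conclude by (13) again. ∎

**Proof of Corollary 3.** By Theorem 2, $v(\Sigma_T)$ is compact. Choose $b\in C_c^\infty(\mathbb R^m;\mathbb R^m)$ equal to $\beta$ on this set. On $\Sigma_T$ the function $v$ solves $v+Gb(v)=h$, so it is smooth by Lemma 1. Thus $u$ solves a linear Neumann problem with smooth data that vanish in the past, and it is smooth. ∎

**Example 1.** For $N=3$, Theorem 2 applies to the indicator function of any closed convex set $K\subset\mathbb R^m$ containing $0$. This includes the Signorini problem and the problem with two obstacles. In particular the contact set $\{v\in\partial K\}$ is closed. The theorem also applies to $j(u)=|u|$, and to every graph allowed in [2, Theorem 34].

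**Example 2.** Corollary 3 applies to $j(u)=|u|^{2n}$ for every integer $n\ge1$, and to $j(u)=\exp(\exp|u|^2)-e$. It applies equally to smooth convex potentials satisfying (1) that have no symmetry and no bound on the ratios of the eigenvalues of $D^2j$.

**Example 3.** Let $N=3$, and let $K$ be an open convex set containing $0$. Suppose that $j$ satisfies (1), is smooth in $K$, is infinite outside $K$, and satisfies

$$j(z)\ge c\operatorname{dist}(z,\partial K)^{-3/a}-C\qquad\text{with }c>0.$$

Then $v$ never reaches $\partial K$, and $u$ is smooth. Indeed $j(v)\le g\cdot v$ is locally integrable. If $v(P)\in\partial K$, Theorem 2 would give $j(v(P'))\ge c'|P-P'|^{-3}-C$ near $P$, which is not integrable. The proof of Corollary 3 now applies.

## V. Focusing along the boundary.

The example for Theorem 4 makes first contact with the obstacle along an annular piece of a backward light cone. The reaction of the obstacle then focuses at the vertex.

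**Proof of Theorem 4.** Put $\vartheta=t+|x|$. Let $\chi\in C_c^\infty(\Sigma)$ be nonnegative, supported in $\{|x|>1/2\}$, and equal to $1$ on $\{1\le|x|\le2,\ 0\le\vartheta\le1\}$. Let $\chi_0\in C_c^\infty(\mathbb R)$ equal $1$ near $0$. Define

$$h=\chi\vartheta,\qquad u^0=h(t,x)\chi_0(y),\qquad f=u^0_{tt}-\Delta u^0.$$

Then $u^0$ is the linear solution, and (10) becomes

$$w:=h-v=Gg,\qquad g\ge0,\qquad w\ge h.$$

In the cone $\{\vartheta<0\}$ we have $h\le0$, hence $\beta_\lambda(h)=0$. This cone contains the causal past of each of its points, so all the iterates of Lemma 1 equal $h$ there. By (13),

$$g=w=0\qquad\text{a.e. on }\{\vartheta<0\}.\tag{31}$$

Since $g$ vanishes for $t$ near $-\infty$, its support in $\{\vartheta\le1\}$ is bounded. Let $\Phi$ be the $(N-2)$-fold primitive of $w$ in $t$, taken from $-\infty$. By (7), $\Phi=E*g$ a.e. For $0<\ell<1/20$ put

$$M(\ell)=\int_{\{\vartheta<\ell\}}g.$$

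*Estimate I (the reaction of the obstacle).* Let $A_\ell=\{1<|x|<2,\ \ell/2<\vartheta<\ell\}$. For $1<|x|<2$ and $0<\vartheta<1$ we have $w\ge\vartheta$. With (31), this gives $\Phi\ge c\,\ell^{N-1}$ on $A_\ell$. Hence

$$\int_{A_\ell}E*g\ge c\,\ell^N.\tag{32}$$

We now bound the same integral from above. Let $(t,x)\in A_\ell$ and $(t',x')\in\operatorname{supp}g$, and put $d=|x-x'|$. If $E(t-t',x-x')\ne0$, then $0\le t'+|x'|<\ell$ and

$$d<t-t'\le\ell+|x'|-|x|\le\ell+d.$$

It follows that $x'\neq0$, that $d$ is bounded by a constant $d_0$, and that $(t-t')^2-d^2\le2\ell(\ell+d)$.

Put $e=x'/|x'|$. Since $|x|\ge x\cdot e$, we also have $d-(x'-x)\cdot e<\ell$. So the direction of $x'-x$ lies in a cap of the sphere $S^{N-2}$ whose measure is at most $C(\ell/(\ell+d))^{(N-2)/2}$. For each $x$, the variable $t$ runs over an interval of length $\ell/2$. In polar coordinates about $x'$, the Jacobian $d^{N-2}$ cancels the factor $d^{2-N}$ in $E$, and we obtain

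$$\int_{A_\ell}E(t-t',x-x')\,dt\,dx\le C\ell\int_0^{d_0}\big(\ell(\ell+\rho)\big)^{\frac{N-3}2}\Big(\frac{\ell}{\ell+\rho}\Big)^{\frac{N-2}2}d\rho\le C\ell^{N-3/2}.$$

Integrating against $g\ge0$ and comparing with (32) gives

$$M(\ell)\ge c\,\ell^{3/2}.\tag{33}$$

*Estimate II (the vertex).* Let $|x|<\ell$ and $3\ell<t<4\ell$. For $(t',x')\in\operatorname{supp}g$ with $t'+|x'|<\ell$, the distance $d=|x-x'|$ is again bounded, and $t-t'-d\ge\ell$. Thus

$$E(t-t',x-x')\ge c_N\,d^{2-N}(\ell d)^{(N-3)/2}\ge c\,\ell^{(N-3)/2}.$$

Since $E$ and $g$ are nonnegative, (33) gives $\Phi(t,x)\ge c\,\ell^{N/2}$ for almost every such $(t,x)$.

On the other hand, by (31) the primitive $\Phi(t,x)$ involves only the times between $-\ell$ and $4\ell$. Therefore

$$\Phi(t,x)\le C\ell^{N-2}\operatorname*{ess\,sup}_{B_{5\ell}}w.$$

We conclude that $\operatorname{ess\,sup}_{B_{5\ell}}w\ge c\,\ell^{(4-N)/2}$. In $B_{1/2}$ we have $h=0$ and $v=-w$. This bound and (31) give (5). ∎

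**Problem.** For $N=3$, the supremum of the exponents for which Theorem 2 holds lies in $(0,1/2]$. Is it equal to $1/2$?

**Problem.** Theorem 4 concerns a singular potential, and does not decide whether Corollary 3 fails for $N\ge4$. Can a smooth convex $j$ produce a singularity from smooth data in these dimensions?

**Problem.** Does Theorem 2 hold outside a smooth convex obstacle in $\mathbb R^3$? Lemma 2 is independent of the geometry, but formula (26) would need a substitute.

## REFERENCES

1. L. Bociu – I. Lasiecka, Uniqueness of weak solutions for the semilinear wave equations with supercritical boundary/interior sources and damping. Discrete Contin. Dyn. Syst. 22 (1008) p. 835–860.

2. H. Brezis, Monotonicity methods in Hilbert spaces and some applications to nonlinear partial differential equations. Contributions to Nonlinear Functional Analysis, Academic Press (1971) p. 101–156.

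3. H. Brezis – M. Crandall – A. Pazy, Perturbations of nonlinear maximal monotone sets in Banach spaces. Comm. Pure Appl. Math. 23 (1970) p. 123–144.

4. M. Colombo – S. Haffter, Global regularity for the nonlinear wave equation with slightly supercritical power. arXiv:1911.02599.

5. M. Grillakis, Regularity and asymptotic behavior of the wave equation with a critical nonlinearity. Ann. of Math. 132 (1990) p. 485–509.

6. B. Harrop-Griffiths – R. Killip – M. Visan, Scattering for the nonlinear Schrödinger equation with concentrated nonlinearity. arXiv:2507.14571.

7. S. Kaplan, Abstract boundary value problems for linear parabolic equations. Ann. Scuola Norm. Sup. Pisa 20 (1966) p. 395–419.

8. J. U. Kim, A boundary thin obstacle problem for a wave equation. Comm. Partial Differential Equations 14 (1989) p. 1011–1026.

9. D. S. Kurtz, Littlewood–Paley and multiplier theorems on weighted $L^p$ spaces. Trans. Amer. Math. Soc. 259 (1980) p. 235–254.

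10. G. Lebeau – M. Schatzman, A wave problem in a half-space with a unilateral constraint at the boundary. J. Differential Equations 53 (1984) p. 309–361.

11. C. B. Morrey, On the solutions of quasi-linear elliptic partial differential equations. Trans. Amer. Math. Soc. 43 (1938) p. 126–166.

12. T. Tao, Finite-time blowup for a supercritical defocusing nonlinear wave system. Anal. PDE 9 (2016) p. 1999–2030.

13. G. Zames – P. L. Falb, Stability conditions for systems with monotone and slope-restricted nonlinearities. SIAM J. Control 6 (1968) p. 89–108.

*Correction: the year of reference 1 is 2008.*
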